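# Polylogarithmic oracle complexity for tame Lipschitz optimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we show that every locally Lipschitz function definable in an o-minimal structure can be minimized over an $n$-dimensional cube to accuracy $\varepsilon$ with $O(\log^n(1/\varepsilon))$ subgradient evaluations. The constant depends on the function, but the algorithm is deterministic and needs no parameters of the function. No convexity, regularity or growth condition is assumed, and minimizers need not be isolated. The proof rests on a new optimality certificate, which relaxes the stopping criterion of gradient sampling by allowing the sample points to be far apart relative to the accuracy. The same bound holds for solvable finite systems of such inequalities given by a separation oracle.

We also prove two lower bounds for deterministic methods that receive derivatives up to any fixed order, but no function values. If the oracle may choose which violated inequality to report, then the order $\log^n(1/\varepsilon)$ is optimal in every dimension. For minimizing a single function of two variables, the exponent $2$ is optimal.

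## 1 Introduction

Gradient sampling methods [3] minimize a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ by collecting gradients in a small ball and forming convex combinations. In [11], Gebken added Hessian matrices to the sampled information in order to accelerate them. He proved convergence of an idealized method for convex $f$. He left open the nonconvex case, the analysis of the finite sampling scheme, and the speed of convergence. Behind these problems lies a question that does not depend on a particular method: how many samples does high accuracy require for a nonsmooth, nonconvex objective, and do higher derivatives reduce this number?

For convex functions, cutting-plane methods need $O(n\log(1/\varepsilon))$ subgradients [19]. For general Lipschitz functions, the known bounds for reaching approximate stationarity are polynomial in the inverse tolerances [25, 8]. In the worst case, polynomial dependence is unavoidable even for smooth functions of two variables [24].

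Faster local convergence is known under structural assumptions. Nearly linear rates are studied in [9, 16], and superlinear rates in [18, 4, 13, 14]. In particular, Gebken and Ulbrich [13] developed the model of [11] into a method that is locally superlinear in the number of oracle calls for finite max-type functions with polynomial growth. All of these results, like the estimates in [12], require some form of growth at the minimizer.

The standard setting for nonsmooth optimization without such assumptions is the class of *tame* functions, i.e., functions definable in an o-minimal structure. Subgradient methods converge on this class [7], and their rates on semialgebraic functions are studied in [5]. Rates derived from the Kurdyka–Łojasiewicz inequality [17, 1] deteriorate as the function becomes flatter. We are not aware of a published polylogarithmic bound for the whole class of tame Lipschitz functions.

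In this article, we prove such a bound. Recall that gradient sampling looks for points $x^j$, subgradients $\xi^j$ and convex weights $\lambda_j$ with

$$\sum_j\lambda_j\xi^j\approx0,\qquad\text{all } x^j \text{ in one ball of radius }\delta. \tag{1}$$

We treat each coordinate $k$ separately. We only ask that the samples can be divided into groups $I$, depending on $k$, with

$$\sum_{j\in I}\lambda_j\xi^j_k=0,\qquad\text{all } x^j_k,\ j\in I, \text{ in one interval of radius }\delta. \tag{2}$$

Condition (2), suitably modified on the boundary of a box, can be met by nested bisection for any vector field. It seems too weak to be useful, since it mixes subgradients from unrelated points. Our main observation is that for tame functions, it nonetheless certifies optimality up to $O(\delta)$ near a minimizer. We obtain the following results.

- For every tame Lipschitz function on a cube, one of the first $O(\log^n(1/\varepsilon))$ points queried by our method is $\varepsilon$-optimal. The constant depends on the function. The result extends to tame Lipschitz constraints, satisfied up to $\varepsilon$, without a constraint qualification. On a sufficiently small box containing a solution, $(\log_2(1/\varepsilon)+4)^n$ subgradients suffice (Section 4).
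- For systems of inequalities with a separation oracle, no bound of order $o(\log^n(1/\varepsilon))$ holds for all tame instances. This concerns deterministic methods without function values, and an oracle that chooses the violated inequality. It remains true if Hessians and higher derivatives are supplied (Theorem 5.2).
- For a single tame function of two variables, deterministic methods without function values may need $(\log(1/\varepsilon))^{2-o(1)}$ calls, even with higher derivatives. Thus, unlike in the convex case, no such method always converges linearly (Theorem 5.3).

Nested bisection itself is classical. It gives bounds of order $\log^n$ for convex minimization and for fixed points of nonexpansive or monotone maps [22, 6]. What is new is its correctness without any such structure. Condition (2) is a first-order analogue of a correlated equilibrium, and Theorem 3.3 may be compared with Neyman's theorem on games with a concave potential [20]. Its proof uses the technique of differentiating along definable curves, as in [17, 2].

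We do not determine the best rate for methods that use function values, such as the one in [11]. Our upper bound applies in that setting, but our lower bounds do not.

We proceed as follows. Section 2 recalls the required facts about tame functions. Section 3 introduces the certificate. Section 4 turns it into a local and a global method. Section 5 contains the lower bounds, and Section 6 lists open questions.

## 2 Basic concepts

We write $B_\rho(z)$ for the closed Euclidean ball and $\partial f(x)$ for the Clarke subdifferential. The Goldstein subdifferential is $\partial_\eta f(x):=\operatorname{conv}\partial f(B_\eta(x))$. A *box* is a set $Q=\prod_{k=1}^n[a_k,b_k]$.

**Definition 2.1.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$, called *definable*, with the following properties. It contains all semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable if its graph is. We call finitely many functions *tame Lipschitz* if they are locally Lipschitz on an open set and definable in a common o-minimal structure.

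Examples include locally Lipschitz functions built from semialgebraic functions, analytic functions on compact boxes, exponentials and logarithms. Functions are always assumed to be defined on a neighborhood of the points and boxes under consideration.

We use the following facts. For (T1)–(T3) see [10], and for (T4) see [7], Theorem 5.8.

- **(T1)** Sets described by first-order formulas in definable sets are definable. In particular, the graph of $\partial f$ is definable if $f$ is tame Lipschitz.
- **(T2)** A definable set-valued map with nonempty values has a definable selection.
- **(T3)** A definable function $\varphi:(0,t_0)\to\mathbb R$ is $C^1$, monotone and of constant sign for all sufficiently small $t$. In particular, it has a limit in $[-\infty,\infty]$ as $t\downarrow0$.
- **(T4)** If $f$ is tame Lipschitz and $x(\cdot)$ is a $C^1$ curve, then for almost every $t$ we have $(f\circ x)'(t)=\xi^\top x'(t)$ for all $\xi\in\partial f(x(t))$.

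**Lemma 2.2.** *Let $\varphi,d:(0,t_0)\to\mathbb R$ be definable and tend to $0$ as $t\downarrow0$.*

*(a) For small $t$, we have $\operatorname{sign}\varphi'(t)=\operatorname{sign}\varphi(t)$.*

*(b) If $\varphi>0$ and $d/\varphi\to0$, then $d'/\varphi'\to0$.*

*Proof.* By (T3), $\varphi'$ has constant sign near $0$. The mean value theorem gives (a). In (b), the definable function $d'/\varphi'$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, this limit equals that of $d/\varphi$. $\square$

## 3 Balanced samples and the corresponding optimality certificate

Cutting-plane methods rely on the fact that a subgradient of a convex function points away from every minimizer. For tame functions, this can fail arbitrarily close to the solution.

**Example 3.1.** Let $f(x)=|x_2-x_1^2|+e^{-1/x_1^2}$, where the second term is $0$ for $x_1=0$. This function is tame Lipschitz, and its only minimizer is $0$. At $x=(t,\tfrac32t^2)$ we have $\nabla f(x)=(-2t+o(t),1)$, so

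$$\nabla f(x)^\top(0-x)=\tfrac12t^2+o(t^2)>0 .$$

Hence the cutting plane at $x$ removes the minimizer. Moreover, $f$ has no polynomial order of growth.

We therefore consider several subgradients at once. A *sample* in a box $Q$ is a finite family $S=(x^j,\xi^j,\lambda_j)_{j\in J}$ with $x^j\in Q$, $\xi^j\in\mathbb R^n$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Its *size* is $|J|$.

**Definition 3.2.** Let $\delta>0$. The sample $S$ is *$\delta$-balanced in coordinate $k$* if there are a partition $\mathcal P_k$ of $J$ and numbers $\alpha_{k,I}\in[a_k,b_k]$, $I\in\mathcal P_k$, such that for every $I\in\mathcal P_k$,

$$|x^j_k-\alpha_{k,I}|\le\delta\quad\forall j\in I, \tag{3}$$

$$\sigma_{k,I}\,(\alpha_{k,I}-y)\le0\quad\forall y\in[a_k,b_k],\qquad\text{where }\ \sigma_{k,I}:=\sum_{j\in I}\lambda_j\xi^j_k. \tag{4}$$

It is *$\delta$-balanced* if this holds for all $k\in\{1,\dots,n\}$.

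If $a_k<\alpha_{k,I}<b_k$, then (4) means $\sigma_{k,I}=0$. If in addition every partition has only one class, we recover (1), up to a factor $\sqrt n$ in the radius. In general, the diameter of a balanced sample is unrelated to $\delta$.

The following theorem is the basis of our upper bounds. We state it for several functions in order to include constraints later.

**Theorem 3.3.** *Let $h_1,\dots,h_r$ be tame Lipschitz near $z\in\mathbb R^n$, and let $N\in\mathbb N$. Then every sufficiently small $\rho>0$ has the following property.*

*Let $Q$ be a box with $z\in Q\subseteq B_\rho(z)$, and let $\delta>0$. Let $S$ be a $\delta$-balanced sample in $Q$ of size at most $N$, with $\xi^j\in\partial h_{i_j}(x^j)$ for some indices $i_j$. Then*

$$h_{i_j}(x^j)\le h_{i_j}(z)+\delta/\rho\qquad\text{for at least one } j\in J .$$

*Proof.* A counterexample for one value of $\rho$ is also a counterexample for all larger values. So if the theorem fails, there are counterexamples for all small $\rho$. There are only finitely many choices for the size, the indices $i_j$ and the partitions $\mathcal P_k$. We may therefore fix one choice that admits a counterexample for every $\rho=t\in(0,t_0)$.

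By (T1) and (T2), we can select $x^j,\xi^j,\lambda_j,\alpha_{k,I}$ and $\delta$ as definable functions of $t$. Set

$$\varphi_j:=h_{i_j}(x^j)-h_{i_j}(z),\qquad d_{jk}:=x^j_k-\alpha_{k,I}\quad\text{for } j\in I\in\mathcal P_k .$$

Then for all $t$,

$$\|x^j-z\|\le t,\qquad|\alpha_{k,I}-z_k|\le t,\qquad\sigma_{k,I}(\alpha_{k,I}-z_k)\le0, \tag{5}$$

$$|d_{jk}|\le\delta,\qquad 0<\delta<t\min_{j}\varphi_j. \tag{6}$$

For small $t$, all these functions are $C^1$, and $\|\xi^j\|\le L$ for a common Lipschitz constant $L$ near $z$.

Each $\varphi_j$ is positive and tends to $0$, so $\varphi_j'>0$ by Lemma 2.2(a). By (T3), there is an index $j_0$ with $\varphi_{j_0}'\le\varphi_j'$ for all $j$ and all small $t$. By (6), we have $d_{jk}/\varphi_{j_0}\to0$. Lemma 2.2(b) then gives

$$d_{jk}'=o(\varphi'_{j_0})\qquad\forall j,k. \tag{7}$$

Applying Lemma 2.2(a) to $\alpha_{k,I}-z_k$ and using (5), we also obtain

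$$\sigma_{k,I}\,\alpha_{k,I}'\le0. \tag{8}$$

Now (T4) yields, for almost every small $t$,

$$
\varphi_{j_0}'\le\sum_j\lambda_j\varphi_j'
=\sum_{k=1}^n\sum_j\lambda_j\xi^j_k\,(x^j_k)'
=\sum_{k=1}^n\sum_{I\in\mathcal P_k}\sigma_{k,I}\,\alpha_{k,I}'+\sum_{k=1}^n\sum_j\lambda_j\xi^j_k\,d_{jk}' .
$$

The first sum on the right is nonpositive by (8). The second is $o(\varphi_{j_0}')$ by (7) and the bound on $\xi^j$. This contradicts $\varphi'_{j_0}>0$. $\square$

**Remark 3.4.** Tameness cannot be omitted. The Lipschitz function $|x|+x^2\sin(1/x)$ has critical points with positive values arbitrarily close to its minimizer $0$ ([12], Example 2). Each of them forms a sample of size one that is $\delta$-balanced for every $\delta$.

## 4 A sampling method based on the certificate

We consider tame Lipschitz functions $h_1,\dots,h_r$ and the system

$$h_i(x)\le0,\qquad i\in\{1,\dots,r\}. \tag{9}$$

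A point $x$ is *$\varepsilon$-feasible* if $h_i(x)\le\varepsilon$ for all $i$. At any other point, an *$\varepsilon$-separation oracle* returns a vector $\xi\in\partial h_i(x)$ for some $i$ with $h_i(x)>\varepsilon$. The oracle chooses both $i$ and $\xi$. At $\varepsilon$-feasible points, it may return any vector. We count the calls until an $\varepsilon$-feasible point is queried.

### 4.1 Local algorithm

For a sample $S$, let $\sigma_k(S):=\sum_j\lambda_j\xi^j_k$. For $\mu\in[0,1]$, let $(1-\mu)S^-\sqcup\mu S^+$ denote the disjoint union of two samples, with their weights multiplied by $1-\mu$ and $\mu$.

---

**Algorithm 1** Nested sampling

**Require:** Box $Q=\prod_k[a_k,b_k]$, depth $m\in\mathbb N$. The output is $\mathrm{Sample}_1()$.

$\mathrm{Sample}_{n+1}(x)$ queries the oracle at $x$, receives $\xi$, and returns the one-element sample $(x,\xi,1)$.

For $k\le n$ and $u\in\mathbb R^{k-1}$, $\mathrm{Sample}_k(u)$ performs these steps:

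1. Set $\alpha^-=a_k$, $\alpha^+=b_k$ and $S^\pm=\mathrm{Sample}_{k+1}(u,\alpha^\pm)$.
2. If $\sigma_k(S^-)\ge0$, return $S^-$. Otherwise, if $\sigma_k(S^+)\le0$, return $S^+$.
3. Repeat $m$ times: Set $\alpha=(\alpha^-+\alpha^+)/2$ and $S=\mathrm{Sample}_{k+1}(u,\alpha)$. If $\sigma_k(S)<0$, set $(\alpha^-,S^-)=(\alpha,S)$. Otherwise, set $(\alpha^+,S^+)=(\alpha,S)$.
4. Choose $\mu\in[0,1]$ with $(1-\mu)\sigma_k(S^-)+\mu\sigma_k(S^+)=0$ and return $(1-\mu)S^-\sqcup\mu S^+$.

---

The output of an inner call may jump when $\alpha$ changes slightly, since different calls can follow different valleys of the functions. Step 4 combines the two samples regardless. This is why Definition 3.2 allows several classes.

**Lemma 4.1.** *For arbitrary oracle answers, Algorithm 1 makes at most $(m+2)^n$ calls. It returns a $\delta$-balanced sample of size at most $2^n$, where $\delta=2^{-m}\max_k(b_k-a_k)$.*

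*Proof.* We show by downward induction on $k$ that $\mathrm{Sample}_k(u)$ has these properties:

- It makes at most $(m+2)^{n-k+1}$ calls.
- It returns a sample of size at most $2^{n-k+1}$, all of whose points begin with $u$.
- This sample is $\delta$-balanced in the coordinates $k,\dots,n$.

The case $k=n+1$ is trivial, and the first two properties follow directly from the recursion.

Suppose that the procedure returns in step 2. For coordinate $k$, take a single class, with $\alpha_{k,I}=a_k$ for $S^-$ and $\alpha_{k,I}=b_k$ for $S^+$. The sign test gives (4). The later coordinates are balanced by induction.

Otherwise, step 3 preserves $\sigma_k(S^-)<0\le\sigma_k(S^+)$ and ends with $\alpha^+-\alpha^-\le\delta$. Hence $\mu$ exists. For coordinate $k$, take a single class with $\alpha_{k,I}=\alpha^-$. For each later coordinate, take the union of the partitions of $S^-$ and $S^+$. Multiplying the weights in a class by a nonnegative number preserves (4). $\square$

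**Theorem 4.2.** *Let $h_1,\dots,h_r$ be tame Lipschitz and let $z$ solve (9). Then there is $\rho>0$ such that the following holds for every box $Q$ with $z\in Q\subseteq B_\rho(z)$, every $\varepsilon\in(0,1)$ and every $\varepsilon$-separation oracle. If $m\ge\log_2(2/\varepsilon)$, then Algorithm 1 queries an $\varepsilon$-feasible point. For the least such $m$, it makes at most $(\log_2(1/\varepsilon)+4)^n$ calls.*

*Proof.* Take $\rho$ from Theorem 3.3 with $N=2^n$. Suppose that no queried point is $\varepsilon$-feasible. Then every element of the output satisfies $\xi^j\in\partial h_{i_j}(x^j)$ and $h_{i_j}(x^j)>\varepsilon$ for some $i_j$.

The sides of $Q$ have length at most $2\rho$, so the output is $2^{1-m}\rho$-balanced by Lemma 4.1. Theorem 3.3 gives an index $j$ with

$$h_{i_j}(x^j)\le h_{i_j}(z)+2^{1-m}\le\varepsilon,$$

a contradiction. The number of calls follows from Lemma 4.1. $\square$

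### 4.2 Global algorithm

Neither $z$ nor $\rho$ is known in practice. However, $\rho$ does not depend on $\varepsilon$, and $z$ may lie anywhere in $Q$, including its boundary. It therefore suffices to distribute the work over dyadic subcubes.

---

**Algorithm 2** Global nested sampling on $[0,1]^n$

For $j=1,2,\dots$ and every integer $\ell$ with $0\le2\ell<j$: Run Algorithm 1 with depth $m=2^{j-2\ell}$ on each of the $2^{n\ell}$ closed dyadic subcubes of side length $2^{-\ell}$.

---

**Theorem 4.3.** *Let $h_1,\dots,h_r$ be tame Lipschitz, and assume that (9) has a solution in $[0,1]^n$. Then there is a constant $C$, depending on $n$ and the functions, such that for every $\varepsilon\in(0,1)$ and every $\varepsilon$-separation oracle, Algorithm 2 queries an $\varepsilon$-feasible point within $C\log_2^n(2/\varepsilon)$ calls.*

*Proof.* Every depth used satisfies $m+2\le2m$. Hence round $j$ makes at most

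$$\sum_{\ell\ge0}2^{n\ell}\,2^{n(j+1-2\ell)}\le2\cdot2^{n(j+1)}$$

calls, and the first $j$ rounds together make at most $4\cdot2^{n(j+1)}$.

Let $z\in[0,1]^n$ be a solution, take $\rho$ from Theorem 4.2, and fix $\ell_0\ge0$ with $\sqrt n\,2^{-\ell_0}\le\rho$. A dyadic cube of side length $2^{-\ell_0}$ that contains $z$ lies in $B_\rho(z)$.

Let $\Lambda=\log_2(2/\varepsilon)>1$, and let $j$ be minimal with $2^{j-2\ell_0}\ge\Lambda$. Then $j>2\ell_0$, and round $j$ queries an $\varepsilon$-feasible point by Theorem 4.2. Since $2^{j+1}<4^{\ell_0+1}\Lambda$, the claim holds with $C=4^{n(\ell_0+1)+1}$. $\square$

Minimization is a special case, and the optimal value need not be known.

**Corollary 4.4.** *Let $f,h_1,\dots,h_r$ be tame Lipschitz.*

*(a) Run Algorithm 2 with arbitrary Clarke subgradients of $f$, and let $x^1,x^2,\dots$ be the queried points. There is $c>0$, depending on $f$ and $n$, such that for all large $k$,*

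$$\min_{j\le k}f(x^j)-\min_{[0,1]^n}f\le 2^{\,1-ck^{1/n}} .$$

*(b) Assume that (9) has a solution in $[0,1]^n$, and let $f^*$ be the minimum of $f$ over these solutions. Given $\varepsilon\in(0,1)$, answer each query with a subgradient of a constraint that exceeds $\varepsilon$ if there is one, and with a subgradient of $f$ otherwise. Then within $O(\log^n(2/\varepsilon))$ calls, Algorithm 2 queries an $\varepsilon$-feasible point with $f(x)\le f^*+\varepsilon$.*

*(c) Let $z$ be an unconstrained local minimizer of $f$. There is $\rho\in(0,1]$ such that the following holds for every box with $z\in Q\subseteq B_\rho(z)$, all $\eta\in(0,\rho]$ and all $\tau\in(0,1)$. Algorithm 1, run with subgradients of $f$ and depth $\lceil\log_2(2/(\eta\tau))\rceil$, queries a point $x$ with $\operatorname{dist}(0,\partial_\eta f(x))\le\tau$.*

*Proof.* (a) Apply Theorem 4.3 to the single function $f-\min_{[0,1]^n} f$. Subgradients of $f$ form an $\varepsilon$-separation oracle for all $\varepsilon$ simultaneously. The claim follows with $c=C^{-1/n}$.

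(b) The answers form an $\varepsilon$-separation oracle for the functions $f-f^*,h_1,\dots,h_r$.

(c) Apply Theorem 4.2 to $f-f(z)$ with $\varepsilon=\eta\tau$, after reducing $\rho$ so that $f\ge f(z)$ on $B_{2\rho}(z)$. This gives a queried point $x$ with $f(x)\le f(z)+\eta\tau$. Let $g$ be the shortest element of $\partial_\eta f(x)$. If $g\neq0$, then Goldstein's descent inequality [15] gives

$$f(z)\le f(x-\eta g/\|g\|)\le f(x)-\eta\|g\|.$$

Hence $\|g\|\le\tau$. $\square$

Objective values play no role in generating the queries. They are only needed afterwards, to select the best queried point.

## 5 Lower bounds with higher-order information

We now ask whether Hessians or higher derivatives reduce the number of calls. Throughout this section, the oracle returns all partial derivatives of orders $1,\dots,q$, for a fixed $q$, but no function values. Queries lie in the unit cube, and a point proposed as output counts as a query.

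Since the constant in Theorem 4.3 depends on the instance, we need a *single* tame instance that is hard for a sequence of accuracies. We construct it by applying a resisting oracle [19] in infinitely many stages. To keep the limit tame, we use sums with large gaps, an idea from the theory of quasianalytic classes that goes back to Bernstein and Mandelbrojt (cf. [21]).

### 5.1 Building a tame function in stages

Let $\|p\|_K$ be the largest absolute value on $[-3,3]^d$ of a partial derivative of order at most $K$ of a component of $p$.

**Lemma 5.1.** *Let $K_1<K_2<\dots$ be positive integers, let $1\le R_1\le R_2\le\dots$, and let $p_\ell:\mathbb R^d\to\mathbb R^e$ be polynomial maps with*

$$\|p_\ell\|_{K_\ell}\le2^{-\ell},\qquad\sup_K\|p_\ell\|_K\le2^{-\ell}R_\ell,\qquad\sum_{K_\ell<k\le K_{\ell+1}}\frac1k\ge R_\ell .$$

*Then $\sum_\ell p_\ell$ is $C^\infty$ on $(-3,3)^d$. Its restriction to $[-2,2]^d$ is definable in an o-minimal structure in which $\exp$ is also definable.*

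*Proof.* We use the following theorem of Rolin, Speissegger and Wilkie [21]. Let $m_0=1$, let the ratios $m_k/m_{k-1}\ge1$ be nondecreasing, and assume $\sum_k m_{k-1}/(km_k)=\infty$. Consider the smooth functions $F$ that satisfy $|\partial^\beta F|\le A^{|\beta|+1}|\beta|!\,m_{|\beta|}$ near a compact box, for some $A$ and all $\beta$. Their restrictions to these boxes are definable in one o-minimal structure.

Set $m_k/m_{k-1}=1$ for $k\le K_1$, and $m_k/m_{k-1}=R_\ell$ for $K_\ell<k\le K_{\ell+1}$. Each block contributes at least $1$ to the series above, so it diverges.

For $k\le K_\ell$ we have $\|p_\ell\|_k\le2^{-\ell}$, and for $k>K_\ell$ we have $m_k\ge R_\ell$. Hence $\|p_\ell\|_k\le2^{-\ell}m_k$ for all $k$ and $\ell$. The sum therefore converges with all derivatives, and the theorem applies to it. Finally, adjoining $\exp$ preserves o-minimality [23]. $\square$

We can choose $R_\ell$ and $K_{\ell+1}$ after $p_\ell$ has been constructed. So it suffices to describe a stage that, for *any* given $K\ge q$ and $\tau>0$, changes the current functions by a polynomial $p$ with $\|p\|_K\le\tau$. Two elementary tools will be used.

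- **(A)** A smooth function can be approximated in $\|\cdot\|_K$ by polynomials that share its derivatives of orders $0,\dots,q$ at finitely many given points. To see this, approximate first and then correct by Hermite interpolation.
- **(B)** Let two finite sets have distance greater than $\eta\in(0,1)$. Then there is a smooth $\chi$ that equals $1$ near the first set and $0$ near the second, with $\|\chi\|_K\le C_{K,d}\,\eta^{-K}$. To see this, mollify the indicator function of the $\eta/2$-neighborhood of the first set at scale $\eta/4$.

Adding $b\chi$ to a function will be called a *shift by $b$* on the first set. A shift changes no derivative of positive order at the points of either set.

### 5.2 Systems of inequalities

**Theorem 5.2.** *Let $n,q\ge1$, and let $\Phi(\varepsilon)=o(\log^n(1/\varepsilon))$ as $\varepsilon\downarrow0$. Consider any deterministic method that is given $\varepsilon$. At each query $x$ that is not $\varepsilon$-feasible, it receives an index $i$ with $h_i(x)>\varepsilon$ and the derivatives of $h_i$ at $x$ of orders $1,\dots,q$.*

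*Then there are $2n$ tame $C^\infty$ functions for which (9) has a solution in $[0,1]^n$, and a sequence $\varepsilon_\ell\to0$, with the following property. For each $\ell$, the oracle can choose its answers so that none of the first $\Phi(\varepsilon_\ell)$ queries of the run with accuracy $\varepsilon_\ell$ is $\varepsilon_\ell$-feasible.*

*Proof.* The functions are $\pm w_1,\dots,\pm w_n$, where

$$w_k(x)=x_k-\theta_k(x_1,\dots,x_{k-1})$$

and $\theta_1$ is a constant. We start from $\theta_k\equiv\frac12$. We choose the tolerances of the stages so small that $|\theta_k-\frac12|\le\frac14$ and $\|\nabla\theta_k\|\le1$ hold at all times. Then each $w_k$ is $2$-Lipschitz, and the recursion $z_k=\theta_k(z_1,\dots,z_{k-1})$ defines a solution in the cube.

*Parameters of a stage.* Let $K$ and $\tau$ be given. Call the $N_0$ points queried in earlier stages *old*. For a large integer $P$, set

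$$\eta_1=2^{-P},\qquad\mu_k=\eta_k^{K+1},\qquad\eta_{k+1}=4^{-P}\mu_k,\qquad\varepsilon=\eta_{n+1}.$$

We will answer $N=P^n-1$ queries of the run with accuracy $\varepsilon$. Since $\log_2(1/\varepsilon)$ equals $P$ times a constant depending only on $K$ and $n$, we have $N\ge\Phi(\varepsilon)$ for large $P$. With $N'=N+N_0$, large $P$ also ensures

$$2^{-P}\mu_k=2^P\eta_{k+1}>2N'\eta_{k+1}+\varepsilon\qquad\forall k\le n. \tag{10}$$

At any time, consider the old points together with the queries made so far, including the current one. For $k\le n+1$, join two of these points if their projections onto the first $k-1$ coordinates have distance at most $\eta_k$. Call the connected components *$k$-clusters*. There is only one $1$-cluster, each $(k+1)$-cluster lies in a $k$-cluster, and clusters only grow or merge over time.

Some queries of this stage will be marked as *$k$-probes*. A $k$-cluster is *full* if it contains at least $P$ $k$-probes.

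*The answer to a query $x$.* For $k=n,n-1,\dots,1$, do the following.

1. Suppose that the $k$-cluster of $x$ is not full and that its $(k+1)$-cluster contains no $k$-probe. Then mark $x$ as a $k$-probe, and let $d\le P$ be the new number of $k$-probes in its $k$-cluster. Shift $\theta_k$ by $\pm2^{-d}\mu_k$ on the projection of this cluster, leaving it unchanged near the other $k$-clusters. Choose the sign so that $|w_k(x)|\ge2^{-d}\mu_k$.
2. If $|w_k(x)|>\varepsilon$, report the violated function $\pm w_k$ and stop. Otherwise, say that $x$ *passes level $k$* and continue.

By induction, every $k$-probe in a $k$-cluster with $d$ $k$-probes satisfies $|w_k|\ge2^{-\min(d,P)}\mu_k$. Moreover, the sign of $w_k$ at a probe does not change after its own step 1. Indeed, merging only increases $d$. Before a shift of size $2^{-d}\mu_k$, the earlier probes in the cluster satisfy $|w_k|\ge2^{1-d}\mu_k$.

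*The answers remain valid.* Suppose that $x$ reaches level $k$ while its $k$-cluster is not full. After step 1, its $(k+1)$-cluster contains a $k$-probe $y$. The first $k$ coordinates of $x$ and $y$ have distance at most $N'\eta_{k+1}$. By (10), $|w_k(x)|>\varepsilon$ holds from then on, with constant sign. In particular, $x$ does not pass level $k$.

If instead $x$ is answered at level $k$ in a full cluster, then $\theta_k$ does not change near the projection of $x$ for the rest of the stage. In both cases, later shifts preserve the reported derivatives.

*No query passes all levels.* We have just seen that a query can pass level $k$ only if its $k$-cluster is full. Let $D_k$ be the number of $k$-probes.

For $k<n$, each $k$-probe has passed level $k+1$. Assign to it the $(k+1)$-probes that lie in its $(k+1)$-cluster when it is marked. There are at least $P$ of them. These sets are pairwise disjoint. Otherwise, the $(k+1)$-cluster of a later $k$-probe would contain an earlier $k$-probe, which step 1 excludes. Hence $D_{k+1}\ge PD_k$.

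Passing level $1$ requires $D_1\ge P$, and thus $D_n\ge P^n>N$. This is impossible.

*End of the stage.* The shifts have total $\|\cdot\|_K$-norm $O(N\eta_1)$, which is less than $\tau/2$ for large $P$. By (A), we replace their sum by a polynomial map of norm at most $\tau$ with the same derivatives of orders $0,\dots,q$ at the projections of all old and new points. This preserves all answers of the stage, and all derivatives reported in earlier stages.

Only finitely many strict inequalities $\pm w_k(x)>\varepsilon$ have been asserted so far. We choose all later tolerances small enough that these inequalities persist in the limit. Lemma 5.1 then yields tame $C^\infty$ functions for which the answers of every stage are valid. $\square$

### 5.3 Minimization of a single function

The previous proof uses the freedom of the oracle to choose a violated inequality. In the plane, the exponent is optimal even for the ordinary minimization problem.

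**Theorem 5.3.** *Let $q\ge1$. Consider any deterministic method for minimizing a maximum of smooth functions on $[0,1]^2$ that receives, at each query, only the derivatives of orders $1,\dots,q$ of an active function. Then there are tame $C^\infty$ functions $\theta$ and $g$ such that*

$$f(u,v)=\max\{v-\theta(u),\ \theta(u)-v,\ g(u)\}$$

*has exactly one Clarke critical point in $[0,1]^2$, a global minimizer with value $0$, and the following holds. For a suitable choice among active functions in case of ties, and for a sequence $\varepsilon_\ell\to0$, the first*

$$\log^2(1/\varepsilon_\ell)\big/(\log\log(1/\varepsilon_\ell))^5$$

*queries all satisfy $f>\varepsilon_\ell$.*

*Proof.* *The family of functions.* For $s\in(0,2)$, let $L(s)=\log(100/s)$ and $\Gamma(s)=\exp(-L(s)\log L(s))$. Set $\Gamma(0)=0$. Given a number $c$ and a smooth function $\psi$, let

$$a(s)=c+s\,\psi(1/L(s)),\qquad a(0)=c .$$

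We start from $(\theta,\psi,c)=(\frac12,0,\frac12)$ and keep the total perturbation below $\frac14$ in $\|\cdot\|_1$. Then $|a'|\le\frac12$. So for $|u-c|<1$, the equation $|u-a(s)|=s$ has a unique solution $s(u)$, which we call the *height* of $u$. It is $2$-Lipschitz in $u$ and satisfies $\frac23|u-c|\le s(u)\le2|u-c|$.

Set $g(u)=\Gamma(s(u))$. For $u\ne c$, the function $g$ is smooth and $g'(u)\neq0$. Its derivatives up to order $q$ at $u$ are determined by those of $a$ at $s(u)$. The derivatives of $s(\cdot)$ grow at most polynomially in $1/s$, while those of $\Gamma$ decay faster than any power of $s$. Hence $g$ is also $C^\infty$ at $c$.

The three gradients are $\pm(-\theta',1)$ and $(g',0)$. A convex combination of active gradients can vanish only if the first two functions are both active, or if $g$ is active and $g'=0$. In either case $f=0$. So $(c,\theta(c))$ is the only critical point.

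*Parameters of a stage.* This time, the stages continue a single run of the method. Let $K$ and $\tau$ be given, and assume that the $N_0$ old queries have $u\ne c$. For a large integer $T$, set

$$N=\lfloor T^2/\log^2T\rfloor,\qquad\eta=e^{-2T},\qquad\mu=\eta^{K+1},\qquad s_i=e^{-T/2}\,T^{-(2K+2)i},$$

and $N'=N+N_0$. We take $T$ so large that all old queries have height at least $2s_0$, and

$$\Gamma(s_0)<4^{-T}\mu,\qquad s_i\ge e^{-T}\ge2N'\eta\quad\text{for } 0\le i\le N/T+1. \tag{11}$$

*Moving the minimizer.* Fix a smooth function $\chi_0$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $i\geq1$, define

$$\omega_i(y)=\chi_0(s/s_{i-1})/s\quad\text{with } s=100e^{-1/y}\quad\text{for } y>0,$$

and $\omega_i(y)=0$ for $y\le0$. *Move $i$* replaces $(c,\psi)$ by $(c+\Delta,\psi-\Delta\omega_i)$ for some $|\Delta|\le4s_i$.

This move leaves $a$ unchanged on $[s_{i-1},2)$. Hence it preserves the height, and $g$ with all its derivatives, at every point of height at least $s_{i-1}$. Points of smaller height stay below $s_{i-1}$.

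We have $d/dy=y^{-2}s\,d/ds$, and $1/y\le T+6$ on the support of $\omega_i$. Therefore $\|\omega_i\|_K=O(T^{2K}/s_{i-1})$, and each move has norm $O(T^{-2})$.

*The answer to a query $(u,v)$.* Join two old or new queries if their first coordinates differ by at most $\eta$, and call the components *clusters*. A cluster is *frozen* if it contains an old query or more than $T$ queries.

For a query $(u_j,v_j)$, let $\gamma_j=g(u_j)$ if its height is at least $s_0$, and $\gamma_j=0$ otherwise. Moves do not change $\gamma_j$. The *margin* of the query is the distance from $v_j-\theta(u_j)$ to $\{\pm\gamma_j\}$.

1. Suppose that the cluster of $(u,v)$ is not frozen and has $p$ members. By induction, its earlier members have margin at least $\nu=4^{1-p}\mu$. One of the three shifts $0,\pm\nu/2$ of $\theta$ on this cluster gives the new query a margin of at least $\nu/4$. Apply it, leaving the other clusters unchanged. The earlier members keep a margin of at least $\nu/2$ and stay on the same sides of $\pm\gamma_j$.
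2. Suppose that the cluster is frozen but contains no previously frozen cluster. Perform the next move $i$, with $\Delta=\pm4s_i$ chosen so that $|u-c|\ge4s_i$ afterwards. Then $s(u)\ge2s_i$.
3. In all other cases, change nothing.

Then answer according to the current $f$. Each move in case 2 freezes more than $T$ queries for the first time, so there are at most $N/T$ such moves. After $N$ queries, perform one more move, chosen so that $c$ differs from the first coordinate of every query.

*The answers remain valid.* A query answered in case 1 keeps a margin of at least $4^{-T}\mu$ and stays on the same sides of $\pm\gamma_j$. If its height is at least $s_0$, then $g$ and its derivatives do not change there, so neither does the active function. If its height is below $s_0$, then (11) shows that the same function $\pm(v-\theta)$ remains active, with value greater than $\Gamma(s_0)$. Shifts preserve the derivatives of $\theta$ in both situations.

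Now consider an old query, or a query answered in a frozen cluster. Its first coordinate is within $N'\eta$ of that of an old query, or of a query that triggered a move $i$. By (11), its height is at least $s_0$ or $s_i$, respectively. Hence no later move affects $g$ or its derivatives there. No later shift affects $\theta$ there either.

In particular, every query satisfies $f\ge\Gamma(e^{-T})>\varepsilon:=\frac12\Gamma(e^{-T})$. Since $\log(1/\varepsilon)\sim T\log T$, we have $N\ge\log^2(1/\varepsilon)/(\log\log(1/\varepsilon))^5$ for large $T$.

*End of the stage.* The total change has norm $O(N\eta+1/T)$, which is less than $\tau/2$ for large $T$. By (A), we replace the changes of $\theta$ and $\psi$ by polynomials of norm at most $\tau$. In doing so, we preserve the derivatives of orders $0,\dots,q$ of $\theta$ at every $u_j$, and of $\psi$ at every $1/L(s(u_j))$.

This preserves all heights, answers and values of $f$ at the queries. Later stages preserve them too, and hence so does the limit. By Lemma 5.1, the limit functions $\theta$ and $g$ are tame. $\square$

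By Corollary 4.4(a), Algorithm 2 solves every such instance with $O(\log^2(1/\varepsilon))$ calls, using first derivatives only.

## 6 Conclusion and outlook

We have relaxed the stopping criterion of gradient sampling to a coordinatewise balance condition. This condition can be met by nested bisection, and for tame Lipschitz functions it still certifies near-optimality close to a solution. As a result, every solvable tame Lipschitz problem on a cube can be solved to accuracy $\varepsilon$ with $O(\log^n(1/\varepsilon))$ subgradients, with a constant that depends on the problem. For deterministic methods without function values, higher derivatives cannot improve the exponent in the separation model, or for minimization in the plane.

Several questions remain open:

- Our lower bounds exclude function values. We do not know whether the full second-order jets of [11], which include values, permit linear or superlinear convergence for every tame Lipschitz function.
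- For minimizing a single function of $n\ge3$ variables without values, we do not know whether the exponent $n$ is optimal. Randomized methods are also outside the scope of Section 5.
- The proof of Theorem 3.3 gives no estimate of $\rho$. Effective bounds for specific function classes would provide a stopping criterion for Algorithm 2.
- The cost of Algorithm 1 is exponential in $n$. It would be useful to apply bisection only to a few difficult variables and to treat the others with the local methods of [13, 18].
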